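# Certified Data-Driven Stabilization of Linear Parabolic Systems without Prior Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when finitely many noisy samples can prove that a controller stabilizes an unknown one-dimensional linear diffusion-reaction system with boundary inputs and point sensors. No bound on the coefficients or on the number of unstable modes is assumed. The data are samples of pulse responses from rest, and the controllers are finite-dimensional linear time-invariant sampled-data output feedbacks. Let $N$ be the number of Koopman eigenvalues that have to be shifted. It is shown that sufficiently many accurate samples admit one controller for all consistent systems if and only if each end of the domain carries an actuator or a sensor, and each of the first $N+1$ modes is seen by a sensor. Thus certification needs exactly one mode more than detectability. For an actuator and a sensor at opposite ends, the residual of a Krylov-DMD yields an explicit stability test, and the first two samples bound the number of samples needed.

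## I. Introduction

**Background and Motivation.** A data-driven controller for a PDE is computed from finitely many numbers, whereas the plant has infinitely many modes. Deutscher [1] extracts the dominant Koopman eigenvalues and modes of an unknown parabolic system by a Krylov dynamic mode decomposition (DMD) and shifts these eigenvalues by feedback. Stability is obtained under a smallness condition on the DMD errors, with the DMD residual serving as an indicator. The extensions [2], [3] give guarantees of the same type. However, these errors depend on the unknown plant, and a good fit does not obviously exclude an unstable mode that leaves almost no trace in the record. This raises the question whether the data can ever prove that the controller works.

In the informativity approach [4], such a proof means that one controller stabilizes every system consistent with the data. The usual finite-data guarantees rest on quantitative prior knowledge, such as the system dimension [4], [5] or bounds on gain and decay [6]. For infinite-dimensional systems, Wakaiki [7] studies informativity of infinitely long data. He treats finite data when a finite-dimensional subsystem to be stabilized is known to be unaffected by the remaining dynamics. An infinite-dimensional fundamental lemma is given in [8]. Uniqueness theorems for parabolic coefficients, such as [9], use exact data on a time interval. Residual bounds for Koopman operators [10] validate computed spectral values from state snapshots, and [11] delimits what can be learned for broad classes of systems. None of these results decides the question for the class of [1], in which all coefficients are unrestricted.

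**Contribution.** The question is answered for this class, with point sensors, pulse experiments from rest and linear time-invariant sampled-data output feedback. Theorem 1 gives a necessary and sufficient condition for every plant, sampling time, decay rate and sensor placement, with one or two boundary inputs.

The condition has two parts: both ends must be instrumented, and the first $N+1$ modes must be seen. If it holds, then every controller achieving the desired rate for the true plant is certified by finitely many samples of sufficiently high, but finite, accuracy. The same samples determine the leading $N+1$ Koopman eigenvalues to a prescribed tolerance, with none missing. For the two inputs used in [1], a single sensor suffices at all but finitely many positions. The mode $N+1$ matters although it need not be controlled. If no sensor sees it, then its eigenvalue can be moved up towards the preceding one without any change of the input-output behavior.

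In general, Theorem 1 asserts the existence of a sufficient record length and accuracy without bounding them. For an actuator and a sensor at opposite ends, Theorem 2 turns the DMD residual into an explicit test, and Theorem 3 bounds the length and accuracy in terms of the first two samples.

The proofs use the classical theory of total positivity [12]–[14], whose role for linear systems is discussed in [15]. The eigenvalue shift is adapted from Pöschel and Trubowitz [16], and a related nonuniqueness for overlapping spectra was found by Gesztesy and Simon [17]. Two steps are new. Three samples are shown to make the unrestricted class precompact, and a zero-counting argument excludes hidden modes in all of its limits.

**Organization.** Section II states the problem. Section III analyzes the systems consistent with the data, and Section IV constructs hidden modes. Section V proves the characterization. Section VI presents the explicit test, and Section VII gives an example.

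## II. Problem Formulation

**Parabolic System.** Consider

$$
\begin{aligned}
\dot x(z,t)&=\rho x''(z,t)+a(z)x(z,t),\qquad z\in(0,1),\\
x'(0,t)&=q_0x(0,t)-u_0(t),\\
x'(1,t)&=q_1x(1,t)+u_1(t),\\
y(t)&=\operatorname{col}(x(z_1,t),\dots,x(z_M,t)).
\end{aligned}\tag{1}
$$

The class $\mathscr P$ consists of all $\Sigma=(\rho,a,q_0,q_1)$ with $\rho>0$, real $a\in C[0,1]$ and $q_0,q_1\in\mathbb R$. The distinct sensor positions $z_i\in[0,1]$, with $M\ge1$, are known. So is the nonempty set $\mathcal I\subset\{0,1\}$ of available inputs, and $u_l=0$ for $l\notin\mathcal I$. Up to the numbering and sign of the inputs, this is the system of [1] with point values in place of local averages.

**Koopman Eigenvalues and Transfer Functions.** The following Sturm-Liouville facts can be found in [18]. The system operator has simple eigenvalues $\lambda_1>\lambda_2>\dots$ with $\lambda_j\sim-\rho\pi^2j^2$. Its real orthonormal eigenfunctions $\phi_j$ are uniformly bounded. The $\lambda_j$ are the Koopman eigenvalues of the eigenfunctionals $\langle x,\phi_j\rangle$. The function $\phi_j$ has exactly $j-1$ zeros, all simple and interior, so

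$$
\operatorname{sign}\big(\phi_j(0)\phi_j(1)\big)=(-1)^{j-1}.\tag{2}
$$

The sensor $z_i$ *sees* mode $j$ if $\phi_j(z_i)\ne0$.

For $l=0,1$, let $\psi_l(z,s)$ solve $\rho\psi''+a\psi=s\psi$ with $\psi_l(l,s)=1$ and $\psi_l'(l,s)=q_l$. The Wronskian $W(s)=\psi_0'\psi_1-\psi_0\psi_1'$ has the simple zeros $\lambda_j$. Each $f\in\{W,\psi_0(z,\cdot),\psi_1(z,\cdot)\}$ is entire of order at most $1/2$ and positive for large real $s$. Its zeros $s_j$ are real, so for $\sigma$ to the right of them

$$
f(s)=f(\sigma)\prod_j\Big(1+\frac{s-\sigma}{\sigma-s_j}\Big).\tag{3}
$$

The transfer function from $u_l$ to $x(z,\cdot)$ and the scaled diagonal of the Green's function are

$$
G_l(z,s)=\frac{\psi_{1-l}}{W}=\sum_j\frac{\rho\phi_j(l)\phi_j(z)}{s-\lambda_j},\qquad
g(z,s)=\frac{\psi_0\psi_1}{W}=\sum_j\frac{\rho\phi_j(z)^2}{s-\lambda_j}.\tag{4}
$$

The residues of $g$ are positive. Hence its poles and zeros alternate, starting from the right with a pole. If $n_f(s)$ counts the zeros of $f$ in $(s,\infty)$ with multiplicity, this means

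$$
d(s):=n_W(s)-n_{\psi_0(z,\cdot)}(s)-n_{\psi_1(z,\cdot)}(s)\in\{0,1\}.\tag{5}
$$

**Data and Controllers.** Fix a sampling time $t_s>0$, and put $\mu_j=e^{\lambda_jt_s}$ and $\iota(s)=\int_0^{t_s}e^{st}\,dt$. Starting from rest, apply a unit pulse on $[0,t_s)$ to each available input in a separate experiment. The outputs at time $(k+1)t_s$ form a matrix $h_k$ with entries

$$
(h_k)_{il}=\sum_j\rho\phi_j(l)\phi_j(z_i)\iota(\lambda_j)\mu_j^k,\qquad k\ge0.\tag{6}
$$

Define $H(w)=\sum_kh_kw^k$, continued meromorphically, and $A(w)=\prod_j(1-\mu_jw)$.

A *controller* is a real finite-dimensional system $x^c_{k+1}=A_cx^c_k+B_cy(kt_s)$ whose output $C_cx^c_k+D_cy(kt_s)$ is applied on $[kt_s,(k+1)t_s)$. Put $K(w)=D_c+wC_c(I-wA_c)^{-1}B_c$.

On the state space $H^1(0,1)$, the sampled plant has bounded input and output operators and a trace class transition operator. A Schur complement shows that the closed-loop transition operator $T_{\rm cl}$ has the entire Fredholm determinant

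$$
\Delta(w)=\det(I-wT_{\rm cl})=A(w)\det(I-wA_c)\det\big(I-wH(w)K(w)\big).\tag{7}
$$

Fix $\alpha\ge0$ and let $R=e^{\alpha t_s}$. The controller *achieves the rate $\alpha$* if $\Delta$ has no zero in $|w|\le R$. Equivalently, the closed loop is exponentially stable with a decay rate greater than $\alpha$. The number of Koopman eigenvalues to be shifted is

$$
N=\#\{j:\lambda_j\ge-\alpha\}.
$$

It is not known to the designer.

**Certification Problem.** Let $\mathscr U_{L,\delta}(\Sigma)$ be the set of all systems in $\mathscr P$ whose samples $h_0,\dots,h_{L-1}$ differ entrywise by at most $\delta$ from those of $\Sigma$. Call $\Sigma$ *certifiable* if, for some $L\in\mathbb N$ and $\delta>0$, one controller achieves the rate $\alpha$ for all systems in $\mathscr U_{L,\delta}(\Sigma)$. The problem is to characterize the certifiable systems.

*Remark 1.* A record of $\Sigma$ with error bound $\delta/2$ is consistent only with systems in $\mathscr U_{L,\delta}(\Sigma)$. The exact record with error bound $\delta$ is consistent with all of them. Hence certifiability means that all sufficiently long and accurate records are informative in the sense of [4]. ◁

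The answer involves the following conditions.

- **(E)** Each end $l\in\{0,1\}$ carries an available input or a sensor.
- **(V)** Each of the modes $1,\dots,N+1$ is seen by at least one sensor.

## III. Systems Consistent with the Data

Schoenberg's theorem [12] is used in the following form. Let $f$ be entire of order less than one and positive for large real $s$, with infinitely many zeros, all real and bounded above. Then $1/f$ is the Laplace transform of a continuous function $p$ that vanishes for $t\le0$, and all minors of the kernel $p(t-t')$ at increasing arguments are nonnegative.

In particular, $p$ is nonnegative and log-concave, and so is its primitive. The primitive is positive for $t>0$, since otherwise $f$ would grow exponentially.

Fix an input $l$ and a sensor $z$. Let $S$, $V$ and $J$ be the step responses of $G_l(z,\cdot)$, $1/\psi_l(z,\cdot)$ and $g(z,\cdot)$, where $V\equiv1$ if $z=l$. Since $G_l=g/\psi_l$,

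$$
S(t)=\int_0^tV(t-t')\,dJ(t').\tag{8}
$$

All three functions are positive and nondecreasing for $t>0$, and $V$ is log-concave. Moreover, $S(kt_s)$ is the corresponding entry of $h_0+\dots+h_{k-1}$.

The next lemma shows that three samples supply the bounds that are usually assumed.

**Lemma 1 (Bounds from three samples).** *Assume (E). For each $\Theta\ge1$ there are $\sigma,\tau,C>0$, depending only on $\Theta$ and $t_s$, with the following property. If all entries of $h_0$ are at least $1/\Theta$ and all entries of $h_0+h_1+h_2$ are at most $\Theta$, then*

$$
\lambda_1\le\sigma-1,\qquad\sum_j\frac1{\sigma-\lambda_j}\le\tau,\qquad C^{-1}\le G_l(z_i,\sigma)\le C\tag{9}
$$

*for all $l\in\mathcal I$ and all $i$.*

*Proof.* Consider any available input $l$ and any sensor $z$. The ratio $V(t+t_s)/V(t)$ is nonincreasing. Let $\theta$ be its value at $t_s$. Then (8) gives $S(2t_s)\ge\theta S(t_s)$, so $\theta\le\Theta^2$. With $\sigma_0=2\ln\Theta/t_s$, it follows that $V(t)\le e^{\sigma_0t}V(t_s)$ for all $t>0$. Consequently, $\psi_l(z,\cdot)$ has no zero to the right of $\sigma_0$, and

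$$
e^{-st_s}V(t_s)\le\frac1{\psi_l(z,s)}\le\frac{s}{s-\sigma_0}V(t_s),\qquad s>\sigma_0.\tag{10}
$$

By (3), its zeros satisfy, for every $\sigma\ge\sigma_0+1$,

$$
\sum_j\frac1{\sigma-s_j}\le\frac{\psi_l(z,\sigma+1)}{\psi_l(z,\sigma)}\le\sigma e^{(\sigma+1)t_s}.\tag{11}
$$

Equation (8) also yields $S(t_s)\le V(t_s)J(t_s)$ and $S(3t_s)\ge V(t_s)J(2t_s)$. Hence

$$
J(2t_s)\le\Theta^2J(t_s),\qquad V(t_s)J(t_s)\le\Theta.\tag{12}
$$

The following elementary estimate will also be needed:

$$
\frac{1-e^{-t_s}}{s-\lambda}\le\iota(\lambda)\le\frac{e^{st_s}}{s-\lambda},\qquad s\ge0,\quad\lambda\le s-1.\tag{13}
$$

By (E) there is a sensor $z_*$ such that, for each $l$, either $l\in\mathcal I$ or $z_*=l$. In the latter case $\psi_l(z_*,\cdot)\equiv1$. Thus neither $\psi_0(z_*,\cdot)$ nor $\psi_1(z_*,\cdot)$ vanishes to the right of $\sigma_0$, and (5) gives $\lambda_2\le\sigma_0$.

To bound $\lambda_1$, suppose that $\lambda_1>\sigma_0+2$. Put $\sigma_1=\sigma_0+1$ and $c_j=\rho\phi_j(z_*)^2$. Since $W(\sigma_1)<0$, one has $g(z_*,\sigma_1)<0$, and therefore

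$$
\sum_{j\ge2}\frac{c_j}{\sigma_1-\lambda_j}<\frac{c_1}{\lambda_1-\sigma_1}\le c_1.
$$

By (13), $J(t_s)=\sum_jc_j\iota(\lambda_j)\le c_1(\iota(\lambda_1)+e^{\sigma_1t_s})$. On the other hand, $J(2t_s)\ge c_1\mu_1\iota(\lambda_1)$ and $\iota(\lambda_1)\ge t_s$. Now (12) implies $\mu_1\le\Theta^2(1+e^{\sigma_1t_s}/t_s)$.

One can therefore choose $\sigma\ge\max(\lambda_1,\sigma_0)+1$ depending only on $\Theta$ and $t_s$. By (5), $\lambda_{j+1}$ is at most the $j$-th largest zero of $\psi_0\psi_1$ at $z_*$. So (11) gives the second bound in (9) with $\tau=1+2\sigma e^{(\sigma+1)t_s}$. Finally, (10), (12) and (13) give, for every available input and every sensor,

$$
\frac{e^{-\sigma t_s}}{\Theta}\le G_l(z,\sigma)=\frac{g(z,\sigma)}{\psi_l(z,\sigma)}\le\frac{\sigma V(t_s)J(t_s)}{1-e^{-t_s}}\le\frac{\sigma\Theta}{1-e^{-t_s}}.\qquad\blacksquare
$$

The bounds (9) do not bound the coefficients of (1). They nevertheless allow a passage to the limit in the closed loop.

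**Lemma 2 (Compactness).** *Let $\Sigma^\nu\in\mathscr P$ satisfy (9) with common constants. Along a subsequence the following statements hold.*

1. *The functions $W^\nu/W^\nu(\sigma)$ and $\psi^\nu_{1-l}(z_i,\cdot)/W^\nu(\sigma)$, $l\in\mathcal I$, converge locally uniformly to nonzero entire functions $W^\infty$ and $\psi^\infty_{1-l}(z_i,\cdot)$.*
2. *The limits $\lambda_j^\infty=\lim_\nu\lambda_j^\nu\in[-\infty,\sigma-1]$ exist. The finite ones are the zeros of $W^\infty$ with multiplicity, and $A^\nu\to A^\infty=\prod_j(1-e^{\lambda_j^\infty t_s}w)$ locally uniformly.*
3. *$H^\nu$ converges locally uniformly off the zeros of $A^\infty$ to a function $H^\infty$ with Taylor coefficients $h_k^\infty$. Put $G_l^\infty=\psi^\infty_{1-l}/W^\infty$. For every $\gamma>0$ with $W^\infty(-\gamma)\ne0$,*
$$
(h_k^\infty)_{il}=\sum_{\lambda>-\gamma}\operatorname*{Res}_{s=\lambda}\big[G_l^\infty(z_i,s)\iota(s)e^{kst_s}\big]+O(e^{-\gamma kt_s}).\tag{14}
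$$
4. *For every fixed controller, $\Delta^\nu$ converges locally uniformly on $\mathbb C$ to the expression (7) formed with $A^\infty$ and $H^\infty$.*

*Proof.* By (5), the $j$-th largest zero of each $\psi^\nu_l(z_i,\cdot)$ is at most $\lambda_j^\nu$. Hence (3) and (9) bound the functions in statement 1 by $Ce^{\tau|s-\sigma|}$, and their values at $\sigma$ are bounded away from zero. Montel's theorem gives statement 1.

Statement 2 follows from a diagonal argument and Hurwitz's theorem. The products converge because (9) implies $\lambda_j^\nu\le\sigma-j/\tau$.

For statement 3, fix an entry and omit its indices. Since $|1+re^{\pm3\pi i/4}|\ge e^{-r}$ for $r\ge0$, equation (3) gives

$$
|G^\nu(s)|\le Ce^{2\tau|s-\sigma|}\quad\text{on the rays }\sigma+e^{\pm3\pi i/4}\mathbb R^+.
$$

Let $\Gamma$ be the upward oriented contour consisting of the segment of $\operatorname{Re}s=-\gamma$ between these rays and of the parts of the rays to its left. Let $\Gamma_0$ consist of small circles around the zeros of $W^\infty$ in $(-\gamma,\sigma)$. For large $\nu$ and $k\ge1$, termwise integration of (4) yields

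$$
h_k^\nu=\frac1{2\pi i}\Big(\oint_{\Gamma_0}+\int_\Gamma\Big)G^\nu(s)\iota(s)e^{kst_s}\,ds.
$$

On $\Gamma_0$ and on the segment, $G^\nu\to G^\infty$ uniformly. For $kt_s\ge3\tau+1$, the integral over $\Gamma$ is therefore $O(e^{-\gamma kt_s})$, uniformly for large $\nu$. The finitely many other coefficients are controlled by $0\le h_k^\nu\le e^{\sigma(k+1)t_s}G^\nu(\sigma)$. Passing to a subsequence on which every $h_k^\nu$ converges gives (14).

Summation over $k$ represents $H^\nu(w)$ as

$$
\frac1{2\pi i}\oint_{\Gamma_0}\frac{G^\nu(s)\iota(s)}{1-we^{st_s}}\,ds
$$

plus a power series whose coefficients converge and are uniformly $O(e^{-\gamma kt_s})$. The circles can be taken arbitrarily small and $\gamma$ arbitrarily large, which proves statement 3.

Finally, $\Delta^\nu$ converges uniformly on every circle that avoids the zeros of $A^\infty$ and $\det(I-wA_c)$. The maximum principle gives statement 4. $\blacksquare$

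## IV. Hidden Koopman Modes

There are two ways to hide a mode from the data. The first places it behind a thin barrier at an uninstrumented end.

**Lemma 3 (Uninstrumented end).** *Let $\Sigma\in\mathscr P$ and suppose that (E) fails. There are systems $\Sigma^\eta\in\mathscr P$ whose measured step responses converge locally uniformly to those of $\Sigma$ as $\eta\to0$, and such that any fixed controller leaves $\Sigma^\eta$ unstable for all small $\eta$.*

*Proof.* By symmetry, assume that $\mathcal I=\{0\}$ and all $z_i<1$. Fix $\lambda_*>0$ and let $0<\eta<\min(1/2,1-\max_iz_i)$. Call a positive function $p\in C^2[1-\eta,1]$ admissible if $p=1$ near $z=1$ and

$$
p=1,\qquad p'=q_1,\qquad\rho p''=\lambda_*-a\qquad\text{at }z=1-\eta.
$$

Define $\Sigma^\eta$ by replacing $a$ on $[1-\eta,1]$ with $\lambda_*-\rho p''/p$, and $q_1$ with $0$. The new reaction coefficient is continuous. On this interval $\psi_1^\eta=pv$, where

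$$
v'=f/p^2,\qquad f'=\kappa^2p^2v,\qquad(v,f)(1)=(1,0),\qquad\kappa^2=(s-\lambda_*)/\rho.\tag{15}
$$

Consider (15) first for the step function $p$ that equals $\eta^2$ on the left half of the interval and $1$ on the right half. At $z=1-\eta$ its solution is

$$
v=\cosh^2\tfrac{\kappa\eta}2+\eta^{-4}\sinh^2\tfrac{\kappa\eta}2,\qquad f=-(1+\eta^4)\kappa\sinh\tfrac{\kappa\eta}2\cosh\tfrac{\kappa\eta}2.
$$

Thus $4\rho\eta^2(v,f)(1-\eta)\to(s-\lambda_*,0)$ locally uniformly in $s$. The solution of (15) depends continuously on $(p^2,p^{-2})$ in $L_1$, locally uniformly in $s$. So for each $\eta$ one can choose an admissible $p$ so close to the step function that this limit is preserved.

The Cauchy data of $\psi_1^\eta$ at $1-\eta$ are $(v,q_1v+f)$. It follows that, locally uniformly in $s$,

$$
4\rho\eta^2\psi_1^\eta(z_i,s)\to(s-\lambda_*)\psi_1(z_i,s),\qquad4\rho\eta^2W^\eta(s)\to(s-\lambda_*)W(s).\tag{16}
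$$

No eigenvalue escapes to $+\infty$. Indeed, for an eigenvalue $s\ge\lambda_*$, (15) gives $v>0$ and $f\le0$. Integration by parts for the eigenfunction $\psi=\psi_1^\eta$ then yields

$$
s\int_0^{1-\eta}\psi^2\,dz\le\rho q_1\psi(1-\eta)^2-\rho q_0\psi(0)^2+\int_0^{1-\eta}(a\psi^2-\rho\psi'^2)\,dz.
$$

The trace inequality bounds $s$ independently of $\eta$. Since $\sum_j(\sigma-\lambda_j^\eta)^{-1}=\partial_sW^\eta(\sigma)/W^\eta(\sigma)$, the limits (16) imply (9) for a large $\sigma$ and all small $\eta$.

By (16), $G_0^\eta(z_i,s)\to G_0(z_i,s)$ for $s\ge\sigma$. The step responses are nondecreasing and those of $\Sigma$ are continuous. Hence they converge locally uniformly by the continuity theorem for Laplace transforms [19, Sec. XIII.1].

Lemma 2, applied to arbitrary sequences $\eta\to0$, now gives

$$
\Delta^\eta(w)\to(1-e^{\lambda_*t_s}w)\Delta(w).
$$

By Hurwitz's theorem, $\Delta^\eta$ has a zero in $|w|<1$ for all small $\eta$. $\blacksquare$

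The second construction shifts one eigenvalue, as in [16, Ch. 6]. The point here is that this shift cannot be observed at the nodes of the corresponding eigenfunction.

**Lemma 4 (Moving an unseen eigenvalue).** *Suppose that no sensor sees mode $j\ge2$ of $\Sigma$. For every $\tilde\lambda\in(\lambda_j,\lambda_{j-1})$ there is a system $\tilde\Sigma\in\mathscr P$ with the same transfer functions $G_l(z_i,\cdot)$, $l=0,1$, for which $\tilde\lambda$ is an eigenvalue seen by no sensor.*

*Proof.* Write $\phi=\phi_j$, $\lambda=\lambda_j$ and $\kappa=(\tilde\lambda-\lambda)/\rho$. Define

$$
\chi=\frac{G_1(\cdot,\tilde\lambda)}{\phi(1)}-\frac{G_0(\cdot,\tilde\lambda)}{\phi(0)},\qquad\omega=\phi\chi'-\phi'\chi.
$$

Then $\rho\chi''+a\chi=\tilde\lambda\chi$, $\omega(0)=\omega(1)=1$ and $\omega'=\kappa\phi\chi$.

The $j$-th terms of (4) cancel in $\chi$. Thus $\omega=1+\kappa\int_0^z\phi\chi$ depends continuously on $\tilde\lambda\in[\lambda_j,\lambda_{j-1})$ and equals $1$ for $\tilde\lambda=\lambda_j$.

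Suppose that $\min\omega$ reaches zero. At a minimizer $z_*\in(0,1)$ one has $\omega=\omega'=0$. Neither $\phi$ nor $\chi$ has a double zero, so both must vanish at $z_*$. Then $\omega$ has a zero of order three and changes sign, which is impossible at a minimum. Hence $\omega>0$.

Define $\tilde\Sigma$ by the same $\rho$ and

$$
\tilde a=a+2\rho(\ln\omega)'',\qquad\tilde q_l=q_l-(\ln\omega)'(l).\tag{17}
$$

Since $\omega\in C^3$, this system belongs to $\mathscr P$. For $b=\chi/\omega$, differentiation gives $(\ln\omega)'=\kappa\phi b$ and $\rho b''+\tilde ab=\lambda b$. Put

$$
I_l=\int_l^z\phi\psi_l\,d\zeta=\frac{\rho(\phi\psi_l'-\phi'\psi_l)}{s-\lambda},\qquad\tilde\psi_l=\psi_l-\kappa bI_l.
$$

Then $\tilde\psi_l(l)=1$, $\tilde\psi_l'(l)=\tilde q_l$, and

$$
\rho\tilde\psi_l''+(\tilde a-s)\tilde\psi_l=2\rho\kappa(\phi b)'\psi_l-\kappa\big[(\lambda-s)bI_l+2\rho b'\phi\psi_l+\rho b(\phi\psi_l)'\big]=0.
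$$

So the $\tilde\psi_l$ are the normalized solutions for $\tilde\Sigma$.

At a sensor, $\phi=0$ and $b=-1/\phi'$. There,

$$
\tilde\psi_l=U\psi_l,\qquad\tilde\psi_l'=\psi_l'+\frac{\rho\kappa b'\phi'}{s-\lambda}\psi_l,\qquad U=\frac{s-\tilde\lambda}{s-\lambda}.
$$

Evaluating the Wronskian at a sensor gives $\tilde W=UW$. Hence the transfer functions (4) are unchanged at all sensors. Moreover, $\tilde W(\tilde\lambda)=0$, and the eigenfunction $\tilde\psi_0(\cdot,\tilde\lambda)$ vanishes at every sensor. $\blacksquare$

## V. Certification of the Data-Driven Closed Loop

The next theorem shows that, apart from a lack of detectability, these are the only obstructions.

**Theorem 1 (Certifiability).** *For every $\Sigma\in\mathscr P$, $t_s>0$, $\alpha\ge0$ and every choice of boundary inputs and point sensors, the following are equivalent.*

- *(a) $\Sigma$ is certifiable.*
- *(b) Conditions (E) and (V) hold.*
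- *(c) Some controller achieves the rate $\alpha$ for $\Sigma$. For every such controller and every $\varepsilon>0$, there are $L\in\mathbb N$ and $\delta>0$ such that, for all $\tilde\Sigma\in\mathscr U_{L,\delta}(\Sigma)$, the controller achieves the rate $\alpha$ and $|\tilde\lambda_j-\lambda_j|<\varepsilon$ for $j=1,\dots,N+1$.*

*Proof.* Clearly (c) implies (a).

*(a) implies (b).* Lemma 3 shows that (E) is necessary. An unseen mode remains a mode of every closed loop, so the modes $1,\dots,N$ must be seen.

Suppose that mode $N+1$ is unseen. Then $N\ge1$, because $\phi_1$ has no zero. Take the system of Lemma 4 with $j=N+1$ and add a constant $\varepsilon>0$ to its reaction coefficient. The transfer functions become $G_l(z_i,s-\varepsilon)$, independently of $\tilde\lambda$. Given $L$ and $\delta$, choose $\varepsilon$ so small that this system lies in $\mathscr U_{L,\delta}(\Sigma)$, and then choose $\tilde\lambda>\lambda_N-\varepsilon$. The system has the unseen eigenvalue $\tilde\lambda+\varepsilon>-\alpha$, so no controller achieves the rate $\alpha$ for it.

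*(b) implies (c).* The proof has four steps.

*Step 1: A controller exists.* The numbers $\mu_1,\dots,\mu_N$ are distinct, the input coefficients $\rho\phi_j(l)\iota(\lambda_j)$ are nonzero, and the first $N$ modes are seen. Hence there are state feedback and output injection gains, acting on these modes only, that move $\mu_1,\dots,\mu_N$ to zero. The resulting observer-based closed loop has spectral radius less than $1/R$.

Truncating the observer to sufficiently many modes changes the closed-loop operator arbitrarily little in norm. By upper semicontinuity of the spectral radius, a finite-dimensional controller achieves the rate $\alpha$.

*Step 2: The poles of a limit.* Fix any controller that achieves the rate $\alpha$ for $\Sigma$, and fix $\varepsilon>0$. If (c) fails, there are systems $\Sigma^\nu\in\mathscr U_{\nu,1/\nu}(\Sigma)$ that violate its conclusion. The entries of $h_0$ are positive, so Lemmas 1 and 2 apply for large $\nu$, and $H^\infty=H$.

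Compare (14) with (6). A nonzero sum of polynomials in $k$ times $e^{k\lambda t_s}$, with distinct real $\lambda>-\gamma$, cannot be $O(e^{-\gamma kt_s})$. Also, $\iota$ has no real zero. Therefore $G_l^\infty(z_i,\cdot)$ and $G_l(z_i,\cdot)$ have the same principal parts. Their poles are simple and lie at the $\lambda_j$ seen by $z_i$, with residues $\rho\phi_j(l)\phi_j(z_i)$.

*Step 3: No leading mode is hidden.* The claim is that

$$
\lambda_j^\infty=\lambda_j,\qquad j=1,\dots,N+1.\tag{18}
$$

If only one input is available, then (E) provides a sensor at the opposite end. Its limit transfer function is a nonzero constant divided by $W^\infty$, so (18) follows from Step 2.

Now let both inputs be available, and fix a sensor. By Hurwitz's theorem, (5) holds for $W^\infty,\psi_0^\infty,\psi_1^\infty$ away from their zeros. Consider a real point at which $\psi_0^\infty,\psi_1^\infty,W^\infty$ vanish to the orders $(m_0,m_1,m)\ne(0,0,0)$. When this point is passed from right to left, $d$ changes by $m-m_0-m_1$. By Step 2 there are only two cases.

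- **Neither transfer function has a pole at the point.** Then $m\le\min(m_0,m_1)$, and the change is at most $-\max(m_0,m_1)$. Thus $d$ drops from $1$ to $0$, and
$$
(m_0,m_1,m)\in\{(1,0,0),\,(0,1,0),\,(1,1,1)\}.\tag{19}
$$
An interval without poles contains at most one such point. The interval $(\lambda_1,\infty)$ contains none, because $d=0$ for large $s$.

- **Both have a simple pole, and the point is some $\lambda_j$.** Then $m_0=m_1=m-1$, and $d$ changes by $2-m$. By (2) and Step 2, the product $\psi_0^\infty\psi_1^\infty=(W^\infty)^2G_0^\infty G_1^\infty$ has the sign $(-1)^{j-1}$ immediately on both sides of $\lambda_j$.

It is now shown by induction on $j\le N+1$ that the zeros of $W^\infty$ in $(\lambda_j,\infty)$ are exactly $\lambda_1,\dots,\lambda_{j-1}$, all simple. The case $j=1$ has just been observed. Assume the statement for some $j\le N$, and use (V) to choose a sensor that sees mode $j+1$.

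Suppose first that this sensor does not see mode $j$. Then $j\ge2$, and its transfer functions have no pole in $(\lambda_{j+1},\lambda_{j-1})$. Another sensor sees mode $j$, so $W^\infty(\lambda_j)=0$. By the first case, this zero is simple and is the only zero of $W^\infty$ in the interval.

Suppose next that the sensor sees mode $j$. By the second case, $\psi_0^\infty\psi_1^\infty$ changes sign in $(\lambda_{j+1},\lambda_j)$. The single point of the form (19) in this interval must therefore have the type $(1,0,0)$ or $(0,1,0)$. Hence $W^\infty$ has no zero there, and $d=1$ immediately to the left of $\lambda_j$.

Immediately to the right of $\lambda_j$, the induction hypothesis gives $n_{W^\infty}=j-1$. The sign of $\psi_0^\infty\psi_1^\infty$ shows that $n_{\psi_0^\infty}+n_{\psi_1^\infty}$ has the same parity. Thus $d$ is even there, so $d=0$. The change of $d$ at $\lambda_j$ is therefore $2-m=1$, and the zero $\lambda_j$ is simple.

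This completes the induction. Since $\lambda_{N+1}$ is a pole for some sensor, it is a zero of $W^\infty$, and (18) follows.

*Step 4: Conclusion.* By (18), $\lambda_j^\infty\le\lambda_{N+1}<-\alpha$ for all $j>N$. Thus $A^\infty/A$ has neither zeros nor poles in $|w|\le R$. Lemma 2 gives $\Delta^\nu\to(A^\infty/A)\Delta$ uniformly on this disc, and the limit has no zero there. For large $\nu$, the controller therefore achieves the rate $\alpha$ for $\Sigma^\nu$, and $|\lambda_j^\nu-\lambda_j|<\varepsilon$ for $j\le N+1$. This contradicts the choice of $\Sigma^\nu$. $\blacksquare$

Since $\phi_j$ has exactly $j-1$ zeros, Theorem 1 and Step 1 give the following placement rules.

**Corollary 1 (Two boundary inputs).** *Let $\Sigma\in\mathscr P$ and $\mathcal I=\{0,1\}$.*

1. *With a single sensor, $\Sigma$ is certifiable for all but at most $N(N+1)/2$ sensor positions.*
2. *One boundary sensor, or any $N+1$ distinct sensors, make $\Sigma$ certifiable.*
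3. *If $N\ge1$ and the sensors are the $N$ zeros of $\phi_{N+1}$, then some controller achieves the rate $\alpha$ for $\Sigma$, but $\Sigma$ is not certifiable.*

*Remark 2.* The obstructions are not caused by the choice of pulses. In both constructions the step responses can be made arbitrarily close on any finite time interval. Hence they persist for any finite family of piecewise constant test inputs applied from rest, even if the outputs are recorded continuously with a positive error bound. ◁

## VI. A Residual Test for the Krylov-DMD

In this section the only input is $u_0$ and the output is $y=x(1,\cdot)$. By Theorem 1, every system is then certifiable. An explicit certificate rests on the following factorization, whose analogue for finitely many poles is classical in spline theory [20].

**Lemma 5 (Separation of poles and zeros).** *One has $H=h_0B/A$ with $B(w)=\prod_j(1+\beta_jw)$ and $\beta_1\ge\beta_2\ge\dots\ge0$. Moreover,*

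$$
\frac{h_1}{h_0}=\sum_j(\mu_j+\beta_j),\qquad\max(|A(w)|,|B(w)|)\ge1\quad(w\in\mathbb C).\tag{20}
$$

*Proof.* The transfer function is $1/W$, so Schoenberg's theorem applies to its impulse response $p$. With $h_k=0$ for $k<0$,

$$
h_{i-j}=\int_{jt_s}^{(j+1)t_s}p\big((i+1)t_s-t\big)\,dt.
$$

By multilinearity, all minors of $(h_{i-j})$ are nonnegative. By the theorem of Aissen, Edrei, Schoenberg and Whitney [13], such a sequence with $h_0>0$ has the generating function

$$
h_0e^{\gamma w}\prod_j\frac{1+\beta_jw}{1-\alpha_jw}
$$

with nonnegative, summable parameters. By (6), the poles of $H$ are exactly the simple poles $1/\mu_j$, so the denominator is $A$. Also $|AH|\le\text{const}\cdot\prod_j(1+\mu_j|w|)=e^{o(|w|)}$, so $\gamma=0$.

Comparing the coefficients of $w$ gives the identity in (20). The inequality holds because $|B|\ge1$ for $\operatorname{Re}w\ge0$ and $|A|\ge1$ for $\operatorname{Re}w\le0$. $\blacksquare$

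Given $h_0,\dots,h_{2n+1}$, determine $Q(w)=1+f_1w+\dots+f_nw^n$ and the residual $r$ from

$$
h_k+\sum_{i=1}^nf_ih_{k-i}=0\quad(k=n+1,\dots,2n),\qquad r=h_{2n+1}+\sum_{i=1}^nf_ih_{2n+1-i}.\tag{21}
$$

This is the Krylov-DMD in delay coordinates. Its companion matrix $F$ satisfies $\det(I-wF)=Q(w)$, and $r$ is its prediction error for the next sample. Let $P$ be the Taylor polynomial of degree $n$ of $QH$. Then $P/Q$ is the diagonal Padé approximant of $H$.

**Lemma 6 (Residual bound).** *The equations (21) are uniquely solvable, and*

$$
|h_0QB-PA|\le|r|\,|w|^{2n+1}\max(|A|,|B|),\qquad w\in\mathbb C.\tag{22}
$$

*As $n\to\infty$, one has $Q\to A$ and $P\to h_0B$ locally uniformly, and $|r|R^{2n+1}\to0$.*

*Proof.* For a partition $(k_1,\dots,k_m)$, put $s[k_1,\dots,k_m]=\det(h_{k_i-i+j}/h_0)$. Suppose first that $A$ and $B$ are truncated to finitely many factors, with more than $n$ in $A$.

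The tableau formula for supersymmetric Schur functions [21, Sec. I.5] states the following. Fix any total order of the letters $\beta_j,\mu_j$. Consider the fillings of the Young diagram that increase weakly along rows and columns, with no letter $\beta_j$ repeated in a row and no letter $\mu_j$ repeated in a column. Then $s[k_1,\dots,k_m]$ is the sum, over these fillings, of the product of the entries.

The determinant of (21) is $h_0^ns[n,\dots,n]\ge h_0^n(\mu_1\cdots\mu_n)^n>0$. By Cramer's rule,

$$
QH-P=(-1)^nh_0\sum_{k\ge0}\frac{s[n+1+k,n+1,\dots,n+1]}{s[n,\dots,n]}\,w^{2n+1+k},
$$

with $n+1$ rows in the numerator and $n$ in the denominator. The coefficient of $w^{2n+1}$ is $r$.

Order the letters as $\beta_1\prec\beta_2\prec\dots\prec\mu_2\prec\mu_1$. Each filling in the numerator consists of a filled square and a continuation of its first row. If the top right entry of the square is $\beta_i$, the continuations have the generating function $\prod_{j>i}(1+\beta_jw)/A(w)$. If it is $\mu_i$, their generating function is $\prod_{j>i}(1-\mu_jw)/A(w)$. Therefore $h_0QB-PA$ equals $rw^{2n+1}$ times a convex combination of tails of the products $A$ and $B$.

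For fixed $w$, the factors of modulus greater than one form an initial segment of each product, because $|1\pm cw|^2-1=c(c|w|^2\pm2\operatorname{Re}w)$. So the modulus of a tail is at most the larger of $1$ and the modulus of the full product. With (20), this gives (22). Letting the number of factors tend to infinity preserves the determinant bound and (22).

The theorem of Arms and Edrei [14] states that the normalized diagonal Padé denominators and numerators of $e^{\gamma w}B/A$, $\gamma\ge0$, converge locally uniformly to $e^{-\gamma w/2}A$ and $e^{\gamma w/2}B$. Here $\gamma=0$. Finally, $r$ is the coefficient of $w^{2n+1}$ in $h_0QB-PA$, which tends to zero locally uniformly. Cauchy's estimate gives $|r|R^{2n+1}\to0$. $\blacksquare$

Write the controller as $X(w)u_0=-Y(w)y$, where $w$ is the unit delay and $X,Y$ are real polynomials with $X(0)=1$. In companion form it gives $\Delta=XA+h_0wYB$. The *residual test* is

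$$
|XQ+wYP|>|r|\,|w|^{2n+1}\max\big(|X|/h_0,\,|wY|\big)\qquad\text{for all }|w|\le R.\tag{23}
$$

It involves only the data and the controller. A record with error bound $\delta$ *passes* if, for every data vector within distance $\delta$ of it, $h_0>0$, the system (21) is regular, and (23) holds.

A controller is obtained by partial eigenvalue assignment, in the spirit of [1]. Fix a real polynomial $D$ with $D(0)=1$ and no zero in $|w|\le R$. Factor $Q=Q_uQ_s$, where $Q_u(0)=1$ and $Q_u$ contains exactly the zeros in $|w|\le2R$. Solve

$$
XQ_u+wY_0P=D,\qquad\deg Y_0<\deg Q_u,\qquad Y=Y_0Q_s.\tag{24}
$$

Then $XQ+wYP=DQ_s$. Thus the dominant DMD eigenvalues are replaced by the desired ones and the others are kept.

**Theorem 2 (Certified Krylov-DMD).** *Let the actuator and the sensor be at opposite ends.*

1. *If a record passes the test, then the controller achieves the rate $\alpha$ for every system in $\mathscr P$ consistent with the record.*
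2. *For exact data, every open-loop eigenvalue satisfies*
$$
\mu_j^{\,n+1}|\det(\mu_jI-F)|\le|r|/h_0.
$$
3. *For every $\Sigma\in\mathscr P$ and all sufficiently large $n$, there is $\delta_n>0$ such that every record of $\Sigma$ with error bound at most $\delta_n$ passes with the controller (24) computed from it. The same holds with any fixed pair $X,Y$ that achieves the rate $\alpha$ for $\Sigma$.*

*Proof.* For statement 1, apply (23) to the exact data of a consistent system. Suppose that $\Delta(w)=0$ with $|w|\le R$. By (20), there is $c\in\mathbb C$ with $(X/h_0,wY)=c(B,-A)$ at this point. Then $XQ+wYP=c(h_0QB-PA)$, and (22) contradicts (23).

Statement 2 is (22) at $w=1/\mu_j$.

For statement 3, choose $\delta_n\to0$ so fast that the limits in Lemma 6 hold uniformly for all data within $2\delta_n$ of the exact ones. For a fixed controller, the left side of (23) tends uniformly to $|\Delta|>0$ and the right side tends to zero.

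For the design (24), take any sequence of such records with $n\to\infty$. Along a subsequence, $Q_u$ converges to a polynomial factor $A_u$ of $A$ that contains all its zeros in $|w|<2R$. The zeros of $A_u$ are simple and are not zeros of $wB$. Hence (24) is solvable for large $n$, $Y_0$ converges by interpolation, and $X,Y$ converge locally uniformly.

The left side of (23) tends to $|DA/A_u|$, which is positive on $|w|\le R$, and the right side tends to zero. So there is no sequence of failing records with $n\to\infty$. $\blacksquare$

The amount of data sufficient for certification can itself be read from the data.

**Theorem 3 (Length of the experiment).** *There is an absolute constant $c\ge2$ with the following property. Let the actuator and the sensor be at opposite ends, let $\Sigma\in\mathscr P$, and put*

$$
\Lambda=1+Rh_1/h_0,\qquad L=\lceil c\Lambda\rceil,\qquad\delta=h_0(4R)^{-L}.
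$$

*Then one controller achieves the rate $\alpha$ for all systems in $\mathscr U_{L,\delta}(\Sigma)$.*

*Proof.* Let $\tilde\Sigma\in\mathscr U_{L,\delta}(\Sigma)$ and put $\tilde B=\tilde A\tilde H/h_0$. Then $\tilde B(0)\in[1/2,3/2]$ and $R(h_1/h_0+\tilde h_1/\tilde h_0)\le3\Lambda$. By (20), $\max(|\tilde A|,|\tilde B|)\ge1/2$. Consider

$$
E=A\tilde B-\tilde AB=A\tilde A(\tilde H-H)/h_0.
$$

By (20), the first expression is majorized coefficientwise by $\frac52e^{3\Lambda w/R}$. So on $|w|\le R$, the terms of degree at least $L$ contribute at most $\frac52\,2^{-L}e^{6\Lambda}$. By the second expression, the other terms contribute at most $e^{3\Lambda}LR^L\delta/h_0\le2^{-L}e^{3\Lambda}$. Hence $|E|\le2^{2-L}e^{6\Lambda}$ on this disc.

On $|w|<2R$, the functions $A$ and $\Lambda wB/R$ are bounded by $2\Lambda e^{2\Lambda}$, and the larger of their moduli is at least $1/2$. Indeed, $|A|\ge1/2$ if $|w|h_1/h_0\le1/2$, and (20) applies otherwise.

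By Carleson's corona theorem [22, Ch. VIII], two analytic functions on a disc that are bounded by $1$, and whose larger modulus is at least $\epsilon$, admit a Bézout identity with coefficients bounded by $c_0\epsilon^{-c_0}$, where $c_0$ is absolute. Rescaling, symmetrizing and taking Taylor polynomials gives real polynomials $X,Y$ with $X(0)=1$ and

$$
|XA+wYB|\ge\tfrac12,\qquad\max(|X|,|wY|)\le e^{c_1\Lambda}\qquad(|w|\le R),
$$

where $c_1$ is absolute.

Use the controller $Xu_0=-Yy/h_0$. At a zero of its determinant $X\tilde A+wY\tilde B$, one has

$$
(\tilde A,\tilde B)\,(XA+wYB)=(-wY,X)\,E.
$$

A zero in $|w|\le R$ would thus imply $\frac14\le2^{2-L}e^{(c_1+6)\Lambda}$, which is false for a sufficiently large $c$. $\blacksquare$

## VII. Example

**System and Data.** Let $\rho=1$, $a\equiv2\ln2$, $q_0=q_1=0$ and $t_s=1/2$. Then $\mu_1=2$, so the system is unstable. Choose $\alpha=2\ln2$, which gives $R=2$ and $N=1$. For the input $u_0$ and the sensor $z=1$, evaluation of (6) gives

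$$
(h_0,h_1,h_2,h_3)=(0.5265,\ 1.4394,\ 2.8853,\ 5.7708)
$$

up to the error $\delta=10^{-4}$.

**Certified Controller.** Take $n=1$. Throughout the error box, $F=h_2/h_1\in[2.0043,2.0048]$ and $|r|\le0.014$. The design (24) with $D=1$ gives, after rounding,

$$
u_0(kt_s)=-0.535\,u_0((k-1)t_s)-2.79\,y(kt_s).
$$

Throughout the box, $XQ+wYP=1+d_1w+d_2w^2$ with $|d_1|\le0.002$ and $|d_2|\le0.003$. On $|w|\le2$, the left side of (23) exceeds $0.98$ and the right side is below $0.63$. Hence these four numbers prove that the controller achieves the rate $2\ln2$ for every system (1) consistent with them, whatever its coefficients.

**A Placement without Certificate.** Now use both inputs and one sensor at $z=1/2$. This sensor sees the unstable mode, so the rate $\alpha$ can still be achieved. It does not see the stable mode $\phi_2=\sqrt2\cos\pi z$.

Apply Lemma 4 with $\tilde\lambda=2\ln2-1$. With $\zeta=z-1/2$, one finds up to a constant factor

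$$
\omega=\pi\cos(\pi\zeta)\cos\zeta+\sin(\pi\zeta)\sin\zeta.
$$

By (17), the system with

$$
\tilde a=2\ln2+2(\ln\omega)'',\qquad\tilde q_1=-\tilde q_0=(\pi^2-1)\cot\tfrac12
$$

responds from rest to all inputs with exactly the same output. Its eigenfunction $\sin(\pi\zeta)/\omega$ has the eigenvalue $2\ln2-1>0$ and vanishes at the sensor. No output feedback stabilizes this system.

## VIII. Concluding Remarks

Under (E) and (V), the structure of a one-dimensional parabolic equation replaces the quantitative prior knowledge usually needed for a finite-data stability guarantee. If either condition fails, no noisy pulse record of finite length yields a common linear time-invariant controller.

For interior sensors, the sufficient record length and accuracy were obtained by compactness, and an explicit test like (23) remains to be found. The bounds of Theorem 3 are not claimed to be optimal. Averaging sensors, experiments with an unknown initial state and higher-dimensional domains require further arguments.

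## References

[1] J. Deutscher, "Data-driven control of linear parabolic systems using Koopman eigenstructure assignment," arXiv preprint, July 2024.

[2] J. Deutscher and T. Enderes, "A Koopman operator approach to data-driven control of semilinear parabolic systems," arXiv:2504.11959, 2025.

[3] J. Deutscher and J. Zimmer, "A Koopman-backstepping approach to data-driven robust output regulation for linear parabolic systems," arXiv:2506.06451, 2025.

[4] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[5] S. W. R. Werner and B. Peherstorfer, "On the sample complexity of stabilizing linear dynamical systems from data," arXiv:2203.00474, 2022.

[6] A. J. Helmicki, C. A. Jacobson, and C. N. Nett, "Control oriented system identification: A worst-case/deterministic approach in $H_\infty$," *IEEE Trans. Autom. Control*, vol. 36, 1991.

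[7] M. Wakaiki, "Data informativity for stabilization of discrete-time infinite-dimensional systems," arXiv:2511.16008, 2025.

[8] D. López-Montero, "Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications," arXiv:2609.25431, 2026.

[9] A. Pierce, "Unique identification of eigenvalues and coefficients in a parabolic problem," *SIAM J. Control Optim.*, vol. 17, 1979.

[10] M. J. Colbrook and A. Townsend, "Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems," *Comm. Pure Appl. Math.*, vol. 77, 2024.

[11] M. J. Colbrook, I. Mezić, and A. Stepanenko, "Adversarial dynamical systems characterize when data-driven learning succeeds or fails," arXiv:2407.06312.

[12] I. J. Schoenberg, "On Pólya frequency functions. I. The totally positive functions and their Laplace transforms," *J. Analyse Math.*, vol. 1, 1951.

[13] M. Aissen, A. Edrei, I. J. Schoenberg, and A. Whitney, "On the generating functions of totally positive sequences," *Proc. Natl. Acad. Sci. USA*, vol. 37, 1951.

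[14] R. J. Arms and A. Edrei, "The Padé tables and continued fractions generated by totally positive sequences," in *Mathematical Essays Dedicated to A. J. Macintyre*. Ohio Univ. Press, 1970.

[15] C. Grussler and R. Sepulchre, "Variation diminishing linear time-invariant systems," *Automatica*, vol. 136, 2022.

[16] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*. Academic Press, 1987.

[17] F. Gesztesy and B. Simon, "On the determination of a potential from three spectra," *Amer. Math. Soc. Transl. Ser. 2*, vol. 189, 1999.

[18] B. M. Levitan and I. S. Sargsjan, *Sturm-Liouville and Dirac Operators*. Kluwer, 1991.

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[20] C. A. Micchelli, "Cardinal $\mathcal L$-splines," in *Studies in Spline Functions and Approximation Theory*. Academic Press, 1976.

[21] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford Univ. Press, 1995.

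[22] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
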